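\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{natbib}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\BE{\mathbb{E}}
\def\Cov{\operatorname{Cov}}
\def\diag{\operatorname{diag}}
\def\cd{\stackrel{\mathcal{D}}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{propos}[theorem]{Proposition}

\begin{document}

\title{\bf An elementary proof of the chi-square limit for tests of complete spatial randomness based on Minkowski functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ebner, Henze, Klatt and Mecke test for complete spatial randomness by means of two quadratic forms in the area, the perimeter and the Euler characteristic of a binary image. We give a short proof of their theorem that both forms are asymptotically $\chi^2_3$ under the null hypothesis. A single orthogonal expansion yields the exact covariance matrix, shows that this matrix and its limit are invertible, and reduces asymptotic normality to the central limit theorem for independent summands. Neither a limit theorem for dependent variables nor computer algebra is needed.
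\end{abstract}

\section{Introduction}
One of the first questions about a spatial point pattern is whether it has any structure at all. Let
\[
{\cal P}_\lambda:=\{X_1,\ldots,X_{N_\lambda}\}
\]
be a random pattern in the unit square. The {\em null hypothesis} $H_0$ of complete spatial randomness says that ${\cal P}_\lambda$ is a homogeneous Poisson process, whose intensity $\lambda>0$ is taken to be known. \cite{EHKM} test $H_0$ by turning ${\cal P}_\lambda$ into a binary image and comparing the three Minkowski functionals of this image with their expectations. Their main result, Theorem 6.2, states that the two resulting quadratic forms have a $\chi^2_3$ limit. (All numbers refer to the arXiv version of October 2017.) In the original proof, the covariances are summed over overlapping $(2\times2)$-windows in seven kinds of position, the covariance matrix is inverted by computer algebra, and normality is deduced from a theorem of \cite{RR}, which rests on Stein's method.

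Several related limit theorems are known. For independent pixels on a torus, \cite{WW} computed the mean and the variance of each intrinsic volume and obtained univariate normal limits by Stein's method. \cite{KT} proved a multivariate version using discrete Malliavin calculus, and \cite{RVY} treated local statistics of dependent spin models by the method of cumulants. These approaches also give error bounds or cover more general models. To pass from any of them to the $\chi^2_3$ limit, one still has to show that the limiting covariance matrix is nonsingular.

Our approach is to count white configurations and to expand the counts in products of centred pixel variables. These products are orthogonal, so overlapping windows produce no cross terms. Their coefficients form a triangular pattern, which makes nonsingularity evident. Orthogonality also allows us to delete the few products that straddle the lines of a coarse grid, and what remains is a sum of independent vectors.

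Each of these tools is classical. Intrinsic volumes are expressed through counts of faces, edges and vertices in, e.g., \cite{WW}. The expansion is the decomposition of \cite{H}, known for binary variables as the biased Fourier--Walsh expansion. \cite{J} applied it to subgraph counts, and \cite{HLS} used its Poisson analogue to study covariance matrices in Boolean models, including their positive definiteness. Approximation by independent blocks goes back to \cite{B} and \cite{HR}. Our contribution is to write down the expansion for the problem at hand and to draw all three parts of the proof from it.

Section \ref{sec:image} introduces the image, and Section \ref{sec:counts} replaces the functionals by three counts. The expansion and the covariance matrix are derived in Section \ref{sec:cov}. In Section \ref{sec:asy} we state and prove the limit theorem. Section \ref{sec:comments} collects some remarks, on which the proof does not depend.

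\section{The binary image}\label{sec:image}
Fix a threshold $c\in\N=\{1,2,\ldots\}$, and let $m\ge3$. Cut the unit square into $m^2$ congruent square {\em cells}, indexed by $\Lambda:=\{1,\ldots,m\}^2$. A cell $x$ is black ($Z_x:=1$) if it holds at least $c$ points of ${\cal P}_\lambda$, and white ($Z_x:=0$) otherwise. We add the {\em border} $\{0,\ldots,m+1\}^2\setminus\Lambda$, all of whose cells are white.

From now on $H_0$ is assumed. The $Z_x$, $x\in\Lambda$, are then independent, and
\begin{equation}\label{p}
p:=\PP(Z_x=1)=1-{\rm e}^{-\lambda/m^2}\sum_{\ell=0}^{c-1}\frac{(\lambda/m^2)^\ell}{\ell!}\in(0,1).
\end{equation}
We put $q:=1-p$ and write $U_x:=1-Z_x$ for the indicator that $x$ is white.

\section{Minkowski functionals and white configurations}\label{sec:counts}
A {\em window} is a set $\{i,i+1\}\times\{j,j+1\}$ with $0\le i,j\le m$. Its weight $W_{i,j}$ is $1/4$ if it has exactly one black cell, $-1/4$ if it has exactly three, $-1/2$ if it has exactly two and these are diagonally opposite, and $0$ otherwise. The scaled area, perimeter and Euler characteristic are
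\begin{gather*}
A_{m,c}:=\frac1m\sum_{x\in\Lambda}Z_x,\qquad
P_{m,c}:=\frac1m\,\#\{\text{sides between a black and a white cell}\},\\
\chi_{m,c}:=\frac1m\sum_{i,j=0}^mW_{i,j},
\end{gather*}
and we set $F:=(A_{m,c},P_{m,c},\chi_{m,c})^\top$.

Let ${\cal B}_1$ consist of the one-element subsets of $\Lambda$, let ${\cal B}_2$ consist of the pairs of cells that share a side and are not both in the border, and let ${\cal B}_3$ consist of the windows. The vector $K:=(K_1,K_2,K_3)^\top$, where
\[
K_r:=\sum_{B\in{\cal B}_r}\prod_{x\in B}U_x,
\]
counts the completely white members of these three families.

\begin{propos}\label{linear}
We have
\[
mF=MK+\begin{pmatrix}m^2\\4m\\1\end{pmatrix},\qquad\text{where}\quad
M:=\begin{pmatrix}-1&0&0\\4&-2&0\\-1&1&-1\end{pmatrix}.
\]
\end{propos}
{\bf Proof:} The first row is clear. A pair $\{x,y\}\in{\cal B}_2$ contributes $U_x+U_y-2U_xU_y$ to $mP_{m,c}$. Each cell of $\Lambda$ lies in four such pairs, and $4m$ pairs contain a border cell, which gives the second row. If $u_1,\ldots,u_4$ are the values of $U$ in a window, in cyclic order, the weight of the window equals
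\[
-\tfrac14(u_1+u_2+u_3+u_4)+\tfrac12(u_1u_2+u_2u_3+u_3u_4+u_4u_1)-u_1u_2u_3u_4 .
\]
Indeed, up to rotation the patterns are $1111$, $1110$, $1100$, $1010$, $1000$, $0000$, and the expression takes the values $0,\frac14,0,-\frac12,-\frac14,0$. Each cell of $\Lambda$ lies in four windows, each pair of ${\cal B}_2$ lies in two, and terms involving only border cells are constant. Hence $m\chi_{m,c}+K_1-K_2+K_3$ is constant. The white image shows that the constant is $m^2-2m(m+1)+(m+1)^2=1$.\hfill$\square$

\section{The covariance structure under $H_0$}\label{sec:cov}
Let ${\cal S}$ be the family of nonempty subsets of $\Lambda$ that are contained in a window, and put
\[
\eta_S:=\prod_{x\in S}(U_x-q),\qquad S\in{\cal S}.
\]
The factors are independent and centred with variance $pq$. Therefore
\begin{equation}\label{orth}
\BE\,\eta_S=0,\qquad \BE\,\eta_S^2=(pq)^{|S|},\qquad \BE\,\eta_S\eta_{S'}=0\quad\text{if }S\ne S'.
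\end{equation}
In the definition of $K_r$, write $U_x=q+(U_x-q)$ for $x\in\Lambda$ and $U_x=1$ on the border. Multiplying out gives
\begin{equation}\label{expansion}
G:=\frac{K-\BE K}{m}=\frac1m\sum_{S\in{\cal S}}v_S\,\eta_S,
\end{equation}
where the $r$th component of $v_S\in\R^3$ is
\begin{equation}\label{coeff}
\sum_{B\in{\cal B}_r:\,B\supseteq S}q^{|B\cap\Lambda|-|S|}.
\end{equation}
Table \ref{tab} lists these vectors. For instance, an inner cell lies in one member of ${\cal B}_1$, four pairs and four windows, all inside $\Lambda$, which gives $(1,4q,4q^3)$. For a corner cell, the four pairs have $1,1,2,2$ cells in $\Lambda$ and the four windows have $1,2,2,4$, which gives $(1,2+2q,1+2q+q^3)$.

\begin{table}[ht]
\centering
\caption{The coefficients (\ref{coeff}). A domino consists of two cells with a common side. A cell or a domino is {\em outer} if it is contained in the first or last row or column of $\Lambda$, and {\em inner} otherwise.}\label{tab}
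\vspace{2mm}
\begin{tabular}{lccl}
\toprule
Shape of $S$ & $|S|$ & Number of sets & $v_S^\top$\\
\midrule
inner cell & 1 & $(m-2)^2$ & $(1,\ 4q,\ 4q^3)$\\
inner domino & 2 & $2(m-1)(m-2)$ & $(0,\ 1,\ 2q^2)$\\
diagonal pair & 2 & $2(m-1)^2$ & $(0,\ 0,\ q^2)$\\
three cells & 3 & $4(m-1)^2$ & $(0,\ 0,\ q)$\\
four cells & 4 & $(m-1)^2$ & $(0,\ 0,\ 1)$\\
\midrule
outer cell, not a corner & 1 & $4(m-2)$ & $(1,\ 1+3q,\ 2q+2q^3)$\\
corner cell & 1 & $4$ & $(1,\ 2+2q,\ 1+2q+q^3)$\\
outer domino & 2 & $4(m-1)$ & $(0,\ 1,\ 1+q^2)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{cov}
The covariance matrix of $F$ is $\Sigma_{c,m,\lambda}=M\Gamma_m(p)M^\top$, where
\begin{equation}\label{gamma}
\Gamma_m(p):=\Cov(G)=\frac1{m^2}\sum_{S\in{\cal S}}(pq)^{|S|}\,v_Sv_S^\top .
\end{equation}
Uniformly in $p$ we have $\Gamma_m(p)=\Gamma(p)+O(1/m)$, where $\Gamma(p):=LDL^\top$ and
\[
L:=\begin{pmatrix}1&0&0\\4q&1&0\\4q^3&2q^2&1\end{pmatrix},\qquad
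D:=\diag\left(pq,\ 2p^2q^2,\ p^2q^4(2-p^2)\right).
\]
Both $\Gamma_m(p)$ and $\Gamma(p)$ are positive definite for all $m\ge3$ and $0<p<1$.
\end{theorem}
{\bf Proof:} Proposition \ref{linear} gives $F-\BE F=MG$, and (\ref{gamma}) follows from (\ref{orth}) and (\ref{expansion}). After division by $m^2$, the numbers of sets in Table \ref{tab} are $1,2,2,4,1,0,0,0$ up to $O(1/m)$. The first two rows of the table yield the first two columns of $L$, with weights $pq$ and $2p^2q^2$. The next three rows yield the third column, with weight
\[
2(pq)^2q^4+4(pq)^3q^2+(pq)^4=p^2q^4(2q^2+4pq+p^2)=p^2q^4(2-p^2).
\]
Since $\det L=1$ and $D$ has a positive diagonal, $\Gamma(p)$ is positive definite. For $m\ge3$, all three columns of $L$ occur among the $v_S$. Thus the $v_S$ span $\R^3$, and (\ref{gamma}) is positive definite as well.\hfill$\square$

\section{Test statistics and $H_0$-asymptotics}\label{sec:asy}
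By Theorem \ref{cov}, the asymptotic covariance matrix of $F$, obtained by letting $m\to\infty$ for fixed $p$, is $\Sigma:=M\Gamma(p)M^\top$. Both $\Sigma_{c,m,\lambda}$ and $\Sigma$ are invertible, because $M$ is. With $\mu_c:=\BE F$, the statistics of \cite{EHKM} are
\[
T_c:=(F-\mu_c)^\top\Sigma_{c,m,\lambda}^{-1}(F-\mu_c),\qquad
\widetilde T_c:=(F-\mu_c)^\top\Sigma^{-1}(F-\mu_c).
\]
Limits are taken along an arbitrary sequence of pairs $(\lambda,m)$ such that
\begin{equation}\label{regime}
\lambda\to\infty,\qquad m\to\infty,\qquad \lambda/m^2\to\kappa\in(0,\infty).
\end{equation}
In view of (\ref{p}), we then have $p\to p_*:=1-{\rm e}^{-\kappa}\sum_{\ell=0}^{c-1}\kappa^\ell/\ell!\in(0,1)$.

The only central limit theorem we need is the bounded case of the Lindeberg--Feller theorem, see \cite{V}, Proposition 2.27.

\begin{propos}\label{LF}
For each $n$, let $(\xi_{n,j})_j$ be a finite family of independent centred random vectors in $\R^d$. Suppose that $\|\xi_{n,j}\|\le\varepsilon_n$ for constants $\varepsilon_n\to0$, and that $\sum_j\Cov(\xi_{n,j})$ converges to a matrix $C$. Then $\sum_j\xi_{n,j}\cd{\rm N}_d(0,C)$.
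\end{propos}

\begin{theorem}[Ebner, Henze, Klatt and Mecke]\label{main}
Let $c\in\N$ be fixed. Under $H_0$ and (\ref{regime}),
\begin{enumerate}
\item[a)] $T_c\cd\chi^2_3$,
\item[b)] $\widetilde T_c\cd\chi^2_3$.
\end{enumerate}
\end{theorem}
{\bf Proof:} Put $k:=\lfloor m^{1/3}\rfloor$, and cut $\Lambda$ after every $k$th row and every $k$th column. This produces disjoint tiles $Q$ of at most $k^2$ cells each. Split the sum (\ref{expansion}) as
\[
G=\sum_Q\xi_Q+R,\qquad \xi_Q:=\frac1m\sum_{S\in{\cal S}:\,S\subseteq Q}v_S\,\eta_S,
\]
so that $R$ collects the terms whose set $S$ meets more than one tile. Observe that $|\eta_S|\le1$ and $\|v_S\|\le6$, and that a cell belongs to at most $4\cdot2^3=32$ sets of ${\cal S}$.

Each set occurring in $R$ contains a cell whose row or column index is a multiple of $k$, and there are at most $2m^2/k$ such cells. By (\ref{orth}),
\[
\BE\|R\|^2\le\frac{6^2}{m^2}\cdot32\cdot\frac{2m^2}{k}\to0 .
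\]
The $\xi_Q$ are centred, and they are independent since the tiles are disjoint. They satisfy $\|\xi_Q\|\le6\cdot32\,k^2/m\to0$. Moreover, (\ref{orth}) and Theorem \ref{cov} give
\[
\sum_Q\Cov(\xi_Q)=\Gamma_m(p)-\Cov(R)\to\Gamma(p_*).
\]
From Proposition \ref{LF} and Slutsky's lemma we obtain
\begin{equation}\label{clt}
G\cd{\rm N}_3(0,\Gamma(p_*)).
\end{equation}
Both $\Gamma_m(p)$ and $\Gamma(p)$ tend to the positive definite matrix $\Gamma(p_*)$. Hence $\Gamma_m(p)^{-1/2}G$ and $\Gamma(p)^{-1/2}G$ converge in distribution to ${\rm N}_3(0,{\rm I}_3)$. Since $F-\mu_c=MG$, the squared norms of these two vectors are $T_c$ and $\widetilde T_c$, which proves a) and b).\hfill$\square$

\section{Comments and conclusions}\label{sec:comments}
The proof of b) is unchanged if $\Sigma$ is evaluated at $p_*$ instead of $p$. Multiplying (\ref{clt}) by $M$ and taking components gives the normal limits of the single standardized functionals, in particular Theorems 5.2 and 5.3 of \cite{EHKM}. Theorem \ref{main} asserts no rate of convergence, and we have not tried to match the error bounds that Stein's method provides. We close with three remarks on the formulae of the original paper.

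\begin{itemize}
\item The factorization $\Sigma=(ML)D(ML)^\top$ turns the inversion of $\Sigma$ into forward substitution. Writing $F-\mu_c=(a,b,e)^\top$, one finds
\[
\widetilde T_c=\frac{a^2}{pq}+\frac{\left(b-4(q-p)a\right)^2}{8p^2q^2}
+\frac{\left(e+(\frac12-q^2)b+(1-4pq^2)a\right)^2}{p^2q^4(2-p^2)} .
\]
The matrix of this quadratic form is the matrix $\Sigma^{-1}$ displayed in Section 6 of \cite{EHKM}.

\item Inserting the eight rows of Table \ref{tab} into (\ref{gamma}) and forming $M\Gamma_m(p)M^\top$ reproduces the polynomials in Theorems 4.1 and 6.1 of that paper. For example, only single cells contribute to
\[
\Cov(A_{m,c},\chi_{m,c})=\frac{pq}{m^2}\left((m-2)^2-4(m-1)(m-2)q+4(m-1)^2q^3\right).
\]
The limit is $pq(1-8p+12p^2-4p^3)$. In the display of $\Sigma$ in the arXiv version, the coefficient $-8$ is misprinted as $-4$. The displayed inverse is not affected.

\item Formula (5) of the arXiv version prints the range $1\le i,j\le m$ for the sum defining $\chi_{m,c}$. The moment formulae given there belong to the sum over all $(m+1)^2$ windows, which is the Euler characteristic, and we have used that sum. Theorem \ref{main} also holds for the shorter sum, if $F$ is standardized by its own mean and covariance matrix. Indeed, the $2m+1$ omitted weights are bounded, and each is independent of all but at most eight of the others. The centred vector thus changes by a term with second moment $O(1/m)$, which alters neither its limit law nor its limiting covariance matrix.
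\end{itemize}

\end{document}
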